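# Long-Run Robust Situational Control against Exogenous Context Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

In situational reinforcement learning, a *context* such as customer demand evolves outside the agent's control. The robust situational MDP of Zhang et al. (2023) contaminates the context transitions, but it lets the contamination react to the agent, so the disturbed context is no longer exogenous. We study the problem in which the contamination may depend on past contexts only. This is a game in which one player cannot see the state. In general, the long-run value of such a game may fail to exist or be impossible to approximate.

We consider finite models with contamination level below one and nominal context transitions of full support. The endogenous dynamics are arbitrary. We prove that the robust value converges as the discount factor tends to one, and that a single policy is ε-optimal for all discount factors close enough to one. For rational data, the limit can be approximated and the policy computed, although our algorithm is not efficient. The policy *rehearses* a discounted policy and secretly commits to only a few rehearsals. The worst-case convergence rate is inverse polylogarithmic in the horizon. Without full support, no algorithm can approximate the limit.

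## 1. Introduction

Many control tasks are driven by quantities that the agent observes but cannot influence, such as the demand at a warehouse or the motion of a lead car. Zhang et al. (2023) observed that these contexts are often the main source of mismatch between training and deployment. Their robust situational MDP (RS-MDP) trusts the endogenous dynamics and applies Huber's contamination model (Huber, 1965) to the context transitions alone.

To obtain a Bellman equation, the RS-MDP lets the contaminating distribution depend on the agent's state and action. Demand may then surge precisely because a shelf is empty. This gives up the defining property of a context, and the loss can be large. In the example of Section 2.1, the RS-MDP value can be arbitrarily close to 0, while 3/4 is achievable in the long run against every exogenous contamination.

Keeping the context exogenous turns the problem into a zero-sum game in which the context player moves the state without seeing it. For a fixed discount factor, one can truncate the game and solve it. Continuing tasks have no natural discount factor, however, and they raise three questions. Does the robust value settle down as the horizon grows? Is one policy good for all long horizons? Can these objects be computed?

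For general games with a hidden state, all three answers are negative. The first two questions correspond to conjectures of Mertens (1987), which Ziliotto (2016) refuted. The third fails even with one player (Madani et al., 2003). The positive results we know of restrict the dynamics, the rewards, or which player moves the state (Section 5).

We show that Huber contamination changes all three answers, provided every context keeps a positive probability. The context player can then bias the contexts but cannot exclude any. As a result, the agent takes only a bounded expected number of actions that risk an irreversible change. Between them it can rewind its state, at a random time whose law does not depend on that state.

Our contributions, all for finite models, are the following.

- (Section 2) We formulate the exogenous robust problem and show that it can differ sharply from the RS-MDP.
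- (Section 3) When context probabilities are bounded below, we prove that the long-run value exists and that one policy nearly attains it at all long horizons. For rational Huber models, both can be computed to any accuracy. No ergodicity or communication assumption is made.
- (Section 4) We show that polylogarithmically slow convergence does occur, and that approximation is impossible without the lower bound on context probabilities.

## 2. Problem Formulations

Let $\mathcal S,\mathcal Z,\mathcal A$ be finite sets of states, contexts and actions, and let $n=|\mathcal S|$. The initial pair $(s_0,z_0)$ is fixed. At time $t$ the agent chooses $a_t$, receives $r_t=r(s_t,z_t,a_t)\in[0,1]$, and moves to $s_{t+1}\sim P(\cdot|s_t,z_t,a_t)$. A policy may use the whole history and private randomness.

The law of the next context lies in a nonempty compact convex set $\mathcal P(z_t)\subseteq\Delta(\mathcal Z)$. The main example is the Huber set

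$$\mathcal P(z)=\{(1-\beta)\bar P(\cdot|z)+\beta q: q\in\Delta(\mathcal Z)\}.\tag{1}$$

A *node* is a context history $h=(z_0,\dots,z_t)$. An *exogenous disturbance* $\nu$ assigns to each node the law $\nu_h\in\mathcal P(z_t)$ of the next context. The resulting context sequence is independent of the agent's randomness and of the noise in $P$.

**Assumption 2.1.** There is $p>0$ such that $\mu(z')\ge p$ for all $z,z'$ and all $\mu\in\mathcal P(z)$.

For (1), this holds when $\beta<1$ and $\bar P$ has full support. The tabular cruise-control task of Zhang et al. qualifies if the lead car's acceleration is taken as the context and its speed is placed in the state.

We write $\lambda=1-\gamma$ for discount factor $\gamma$, and define

$$J_\lambda(\pi,\nu)=\lambda\sum_{t\ge0}(1-\lambda)^t\,\mathbb E r_t,\qquad v_\lambda=\sup_\pi\inf_\nu J_\lambda(\pi,\nu)=\min_\nu\sup_\pi J_\lambda(\pi,\nu).\tag{2}$$

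The last equality is the minimax theorem (Sion, 1958). It applies because the admissible laws of the context sequence form a convex compact set, policies can be mixed, and $J_\lambda$ is affine in each argument and continuous in $\nu$.

Let $\kappa_0$ be the smallest positive entry of $P$. Throughout, $C$ denotes a constant computable from $n,|\mathcal Z|,|\mathcal A|,p,\kappa_0$. Its value may change from line to line.

### 2.1. A Motivating Example

An agent waits at a road and may start crossing at any time. It crashes if the next two contexts are $0$ and then $1$. Otherwise it reaches an absorbing state with reward 1. All other rewards are 0. The nominal contexts are fair bits, $z_0=1$, and $0<\beta<1$.

In the RS-MDP, the context player sees the crossing begin and then pushes towards $01$. The long-run value is $1-(1+\beta)^2/4$, which tends to 0 as $\beta\to1$.

An exogenous disturbance must instead keep the pattern $01$ likely at all times. To keep its conditional probability above $1/4+\delta$, it must lower the probability of a zero by more than $\delta$ after every zero. This cannot continue through a long run of zeros, and the nominal noise eventually produces such a run. The long-run exogenous value is therefore $3/4$, as if there were no contamination (Proposition 4.1).

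## 3. Long-Run Robust Situational Control

### 3.1. Main Result

**Theorem 3.1.** *Consider a finite model satisfying Assumption 2.1.*

*(a) The limit $v_*=\lim_{\lambda\to0}v_\lambda$ exists, and for all $\lambda\in(0,1)$,*

$$-C\,\big(\log(1/\lambda)\big)^{-1/(n+4)}\le v_\lambda-v_*\le C\lambda^{1/4}.$$

*(b) For every $\varepsilon>0$ there are a policy $\pi_\varepsilon$ and numbers $T_\varepsilon,\lambda_\varepsilon>0$ such that, against every exogenous $\nu$,*

$$\frac1T\sum_{t<T}\mathbb E r_t\ge v_*-\varepsilon\quad(T\ge T_\varepsilon),\qquad J_\lambda(\pi_\varepsilon,\nu)\ge v_\lambda-\varepsilon\quad(\lambda\le\lambda_\varepsilon).$$

*No policy guarantees a fixed amount greater than $v_*$ at all long horizons.*

*(c) For the Huber sets (1) with rational data, an algorithm computes $\pi_\varepsilon,T_\varepsilon,\lambda_\varepsilon$ and a number within $\varepsilon$ of $v_*$.*

The proof converts a strategy for one horizon into a strategy for longer horizons. We do this for the agent in Section 3.3 and for the context player in Section 3.4. All proofs are in Appendix A.

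### 3.2. Threads and Renewals

A nonempty set $X\subseteq\mathcal S$ is an *end component* (cf. de Alfaro, 1997) if two conditions hold. Every $(s,z)\in X\times\mathcal Z$ has an action whose transition is supported in $X$, and the transitions of all such actions make $X$ strongly connected. Maximal end components are disjoint, and we denote their union by $R$.

An action at $(s,z)$ is *staying* if $s$ lies in a maximal end component that also supports the transition. Every other action is *leaving*. To *idle* is to choose staying actions uniformly at random.

Two states of one component may remain separated forever under the same contexts. This happens, for example, when the state records the parity of the number of ones. We therefore need a finer decomposition.

For $X\subseteq R$ and a word $w$ over $\mathcal Z$, let $X\cdot w$ be the set of states reachable from $X$ by staying actions while $w$ is read. Let $\rho(w)$ be the relation $\{(x,y):y\in x\cdot w\}$. The relations of nonempty words form a finite semigroup $\mathcal M$. Its minimal ideal contains an idempotent $\iota$, and $\iota\mathcal M\iota$ is a group with identity $\iota$ (Clifford & Preston, 1961). Hence there is a word $e$, of length $1\le k\le2^{n^2}$, such that

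$$\text{for every word }w\text{ there is }j\ge1\text{ with }\rho\big((ewe)^j\big)=\rho(e).\tag{3}$$

We call the sets $x\cdot e$, for $x\in R$, *threads*.

Fix a context $z^*$. The first *renewal* $\tau_0$ is the first $t\ge k$ with $z_{t-k}\cdots z_t=ez^*$. The renewal $\tau_{j+1}$ is the first $t\ge\tau_j+k$ with

$$z_{t-k}\cdots z_t=ez^*\quad\text{and}\quad\rho(ez_{\tau_j}\cdots z_{t-1})=\rho(e).$$

For a thread $F$ and a node $h$ at time $t\in[\tau_j,\tau_{j+1})$, put $F(h)=F\cdot z_{\tau_j}\cdots z_{t-1}$. In particular, $F(h)=F$ at renewals. The agent is *anchored in $F$* if its state lies in $F(h)$. It is unanchored before $\tau_0$. A step is *regular* if the agent is anchored and takes a staying action.

**Lemma 3.2.** *Under Assumption 2.1 the following hold, with $N,D,|Q|,1/\kappa\le C$.*

*(a) There is $\Psi:\mathcal S\times\mathcal Z\to[0,N]$ such that*

$$\mathbf 1\{a\text{ is leaving}\}+\mathbb E\Psi(s',z')\le\Psi(s,z)$$

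*for independent $s'\sim P(\cdot|s,z,a)$ and $z'\sim\mu\in\mathcal P(z)$. Hence the expected number of leaving actions is at most $N$.*

*(b) For distinct threads $F,F'$ and any word $w$, the sets $F\cdot w$ and $F'\cdot w$ are disjoint.*

*(c) A deterministic automaton reading the contexts, with state set $Q$, determines the current context and the sets $F(h)$. Renewals are its visits to a single state. From any history, the next renewal comes within $|Q|$ steps with probability at least $p^{|Q|}$, and within $D$ steps in expectation.*

*(d) A regular step keeps the agent anchored in the same thread. An agent that stays during the $k$ steps before a renewal is anchored at that renewal. The expected number of irregular steps is at most $C$.*

*(e) Suppose $t$ is a renewal and the agent is anchored in $F$ at time $t-k$. If it idles from then on, then conditionally on the contexts and on its past, $s_t$ equals each state of $F$ with probability at least $\kappa$.*

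### 3.3. The Rehearsal Policy

Let $\pi$ be any policy, written as a map from histories to action distributions. Let $\bar r(h)$ be its expected reward at node $h$, given the contexts $h$. Let $W$ be a function from nodes to $[0,1]$ such that

$$W(h)\le\lambda\bar r(h)+(1-\lambda)\min_{\mu\in\mathcal P(z_t)}\sum_{z'}\mu(z')W(hz').\tag{4}$$

The worst-case discounted average of $\bar r$ from $h$ onwards is such a function. For that choice, $W(z_0)=\inf_\nu J_\lambda(\pi,\nu)$.

For $\lambda\le4^{-4}$, set

$$\eta=\lambda^{1/4},\qquad B=\lceil\eta^{-3}\rceil,\qquad b=\lceil\eta^{-2}\rceil,\qquad M=3+18/\eta^2.$$

The new policy keeps a *record*, which is a history of $\pi$. It also privately *marks* each renewal with probability $\eta$. It opens by playing and recording $\pi$ until the first marked renewal.

Play then proceeds in rounds of $B+b$ steps, with a counter starting at $x_1=M$. Suppose round $i$ begins at time $t_i$. Let $h_i$ be the context history in the record and $y$ the record's last state.

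1. **Commit or rehearse.** With probability $\theta_i=x_i^{-2}$ the round is *committed*. Otherwise it is a *rehearsal*.
2. **Rewind.** Idle. At each renewal $t\in[t_i+k,t_i+B)$, let $\xi\ge\kappa$ be the probability that idling along $e$ leads from $s_{t-k}$ to $y$. If $s_t=y$, *accept* with probability $\kappa/\xi$. The first acceptance starts the trial. If there is none, the trial is empty.
3. **Trial.** Continue $\pi$ from the record, using the real contexts. Stop at the first marked renewal in $[t_i+B,t_i+B+b]$. If there is none, stop at the end of the round; we call this an *overflow*.
   - In a committed round, execute every action and append the trial to the record.
   - In a rehearsal, switch to idling as soon as $\pi$ proposes a leaving action. Leave the record unchanged.
4. **Update.** Idle until the round ends. Let $h_i'$ be $h_i$ extended by the contexts of the trial. Let $\chi_i$ be the probability that $\pi$, run along $h_i'$, takes a leaving action during the steps from $h_i$ to $h_i'$. Set

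$$Y_i=W(h_i')-W(h_i)+2\lambda B\chi_i,\qquad x_{i+1}=\max\{M,\;x_i+\eta^2-Y_i\}.\tag{5}$$

The policy *fails* if a committed trial overflows, or if the opening or a committed trial ends unanchored. After a failure it acts arbitrarily.

The context player cannot tell a rehearsal from a committed round. By (4), it can depress the rewards of a trial only by raising the continuation value $W$. The counter, adapted from Mertens & Neyman (1981), then makes the agent commit more often and collect that increase. The rejection sampling in Step 2 ensures that the starting time of a trial is independent of $y$. Without it, the disturbance could exploit the state through timing.

**Theorem 3.3.** *Under Assumption 2.1, for $\lambda\le4^{-4}$ and $W$ satisfying (4), the rehearsal policy achieves, for every exogenous $\nu$ and every $T$,*

$$\sum_{t<T}\mathbb Er_t\ge T\big(W(z_0)-C\lambda^{1/4}\big)-C\lambda^{-5/2}.$$

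### 3.4. Slowing Down the Disturbance

Theorem 3.3 gives convergence, but it does not say how long a horizon is long enough. For that we also stretch the context player's strategy. This is harder, because a patient agent can wait for any rare history at which the disturbance is weak.

**Theorem 3.4.** *Under Assumption 2.1, for all $0<\lambda'\le\lambda<1$,*

$$v_{\lambda'}\le v_\lambda+C\,\big(\log(1/\lambda)\big)^{-1/(n+4)}.$$

## 4. Limits of the Result

The logarithm in Theorem 3.1 reflects a real effect. Longer horizons let the agent wait for longer runs of contexts, and the length of the longest run grows only logarithmically.

**Proposition 4.1.** *In the example of Section 2.1, $v_*=3/4$, and*

$$v_\lambda\le\frac34-\frac{\beta}{32\lceil\log_{4/3}(2/\lambda)\rceil^{2}}.$$

Assumption 2.1 cannot be dropped from the computational statement.

**Proposition 4.2.** *Fix a rational $\beta\in(0,1]$. If $\bar P$ may have zero entries, no algorithm approximates $\lim_{\lambda\to0}v_\lambda$ within $1/10$, even on rational models where the limit exists.*

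When $\beta=1$ the nominal kernel is irrelevant, so the condition $\beta<1$ is needed as well.

## 5. Related Works

**Situational RL:** Exogenous structure has been used to simplify representations (Dietterich et al., 2018) and to improve learning guarantees (Wan et al., 2024; Maran et al., 2026; Pla et al., 2026). Zhang et al. (2023) introduced the contamination of context transitions. They work at a fixed discount factor with a context player that sees the state.

**Robust RL:** Rectangular uncertainty sets admit dynamic programming (Iyengar, 2005). For state-action rectangular sets, Grand-Clément et al. (2023) obtain policies that are ε-optimal for all large discount factors. Non-rectangular problems are hard even at a fixed discount factor (Wiesemann et al., 2013). Our problem is non-rectangular because one context law must serve all states and actions.

**Games with a hidden state:** Ziliotto (2016) showed that the limit value can fail to exist even when one player observes the state. Positive results cover the following classes:

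- games in which the better-informed player controls the transitions (Renault, 2012; Gensbittel et al., 2014);
- recursive games, whose rewards vanish before absorption (Rosenberg & Vieille, 2000; Li & Venel, 2016);
- absorbing games with incomplete information (Ziliotto, 2024).

The closest computability result we know is that of Chatterjee et al. (2026). It treats symmetrically informed players under a Doeblin condition, which makes the belief about the state forget its starting point. In our setting both players move the state, running rewards are arbitrary, and the state may remember its past forever. Our positivity assumption concerns only the contexts.

**Techniques:** The counter (5) descends from Blackwell & Ferguson (1968) and Mertens & Neyman (1981). Hiding a committed round among rehearsals is in the spirit of cut-and-choose protocols in cryptography. Threads resemble the transition classes of symbolic dynamics (Allahbakhshi & Quas, 2013).

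## 6. Conclusions and Future Works

For finite models with context probabilities bounded below, robust control against exogenous disturbances has a long-run value, and one policy nearly attains it at all long horizons. Our constants are very large, so Theorem 3.1(c) establishes computability only. It remains open to find efficient algorithms for structured tasks, to determine the exact exponent of the logarithm, and to treat context players that receive noisy signals of the state.

## A. Proofs

### A.1. Proof of Lemma 3.2

**(a)** Partition $\mathcal S$ into *cells*: the maximal end components and the singletons outside $R$. Let $U$ be a nonempty union of cells. A maximal end component *leaks from $U$* if none of its leaving actions is supported in $U$. A singleton outside $R$ leaks from $U$ if, at some context, none of its actions is supported in $U$.

Some cell in $U$ leaks from $U$. Suppose not. Then every pair in $U\times\mathcal Z$ has an action supported in $U$. Take a bottom strongly connected component $X$ of the graph formed by these actions. It is an end component and is closed under staying actions, so it is a maximal end component. As $X$ does not leak, it has a leaving action supported in $U$. Since $X$ is bottom, that action is supported in $X$, a contradiction.

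We can therefore order the cells as $S_1,S_2,\dots$ so that $S_j$ leaks from $\bigcup_{i\ge j}S_i$. The cell $S_1$ is then an end component without leaving actions. Put $\alpha=p\kappa_0$ and $K=(2/\alpha)^n$, and define

$$\psi(s)=K\big(1-(\alpha/2)^j\big)\quad(s\in S_j),\qquad \Psi(s,z)=\max_a\big[\mathbf 1\{a\text{ leaving}\}+\mathbb E\psi(s')\big].$$

A transition from $s\in S_j$ that reaches a lower cell with probability at least $\alpha$ satisfies

$$\mathbb E\psi(s')\le K-\alpha K(\alpha/2)^{j-1}\le\psi(s)-1.$$

This applies to every leaving action in an end component. It also applies at a singleton outside $R$ after averaging over the context, whichever action is used at each context. Staying actions preserve $\psi$. Hence $\sum_z\mu(z)\Psi(s,z)\le\psi(s)$ whenever $\mu\ge p$, which gives (a) with $N=K+1$.

**(b)** Let $F=x\cdot e$ and $F'=x'\cdot e$, and suppose $y\in F\cdot w\cap F'\cdot w$. Then $x,x',y$ lie in one maximal end component $X$. Choose $x^*\in X$ and a word $v^*$ maximizing $|x^*\cdot v^*|$. Choose a word $v$ with $x^*\in y\cdot v$, and put $\tilde w=wvv^*$.

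Both $x\cdot e\tilde w$ and $x'\cdot e\tilde w$ contain $x^*\cdot v^*$. By maximality, both equal it. By (3), $e\tilde w$ extends to a word with relation $\rho(e)$. Thus $x\cdot e=x'\cdot e$.

**(c)** Let $w$ be the word read since the last renewal, excluding the current context. The automaton stores the current context, $\rho(ew)$, and the last $\min(k,|w|)$ letters of $w$. Before $\tau_0$ it stores a flag and the last at most $k+1$ contexts. All renewals give the same automaton state.

By (3), from any automaton state some nonempty continuation produces a renewal. A shortest one has at most $|Q|$ letters, and each letter has conditional probability at least $p$. Take $D=|Q|p^{-|Q|}$.

**(d)** If $w$ is the word between two consecutive renewals, then $\rho(ew)=\rho(e)$, so $F\cdot w=F$. Consequently $F(hz')=F(h)\cdot z_t$ at every step after $\tau_0$, which proves the first claim. The second follows from $s_t\in s_{t-k}\cdot e$.

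For the third, start an interval at time 0 and at each leaving action. End it at the first renewal more than $k$ steps later. These intervals cover all irregular steps. There are at most $N+1$ of them in expectation, and each has conditional expected length at most $k+1+D$.

**(e)** The set $s_{t-k}\cdot e$ is a thread, and by (d) it is contained in $F$. By (b), it equals $F$. Under idling, each possible staying transition has probability at least $\kappa_1=\kappa_0/|\mathcal A|$. Take $\kappa=\kappa_1^k$. □

### A.2. Proof of Theorem 3.3

**Lemma A.1.** *For every $m$, the counter satisfies*

$$\frac{\eta^2}{2}\sum_{i\le m}\theta_i\le\frac1M+\sum_{i\le m}\theta_iY_i,\qquad \sum_{i\le m}Y_i\le\eta^2m+3(M+3)^2\sum_{i\le m}\theta_i.$$

*Proof.* Since $\lambda B\le2\eta\le1/2$, the increment $d_i=\eta^2-Y_i$ satisfies $|d_i|\le3$. Therefore

$$\frac1{x_i}-\frac1{x_{i+1}}\ge\frac1{x_i}-\frac1{x_i+d_i}=\theta_i\Big(d_i-\frac{d_i^2}{x_i+d_i}\Big)\ge\theta_i\Big(\frac{\eta^2}2-Y_i\Big).$$

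Summing gives the first bound. The maximum in (5) adds at most 3, and only when $x_i\le M+3$. Hence $x_{i+1}-x_i\le d_i+3(M+3)^2\theta_i$. Summing and using $x_{m+1}\ge x_1$ gives the second bound. □

*Proof of Theorem 3.3.* **Step 1: an ideal process.** Consider the following version of the procedure. Acceptances are independent coins of bias $\kappa$. Every trial is simulated in full from the record. Unanchored endings are ignored. After a committed overflow the process *freezes*, meaning that all later trials are empty.

Until failure, the real agent is anchored in the thread of $y$ whenever it is rewinding. So Lemma 3.2(e) applies. Given the entire context sequence and the agent's past up to $t-k$, acceptance at $t$ has probability exactly $\xi\cdot\kappa/\xi=\kappa$. All earlier trials and acceptance decisions are determined by time $t-k$.

The real and ideal processes can therefore be coupled, until failure, with the same contexts, marks, commitments, acceptances and records. Their rehearsals agree up to the first proposed leaving action. We work in the ideal process from now on.

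Call the contexts, marks, commitments and acceptances the *schedule*. It determines $h_i,h_i',\theta_i,\chi_i,Y_i$ and is independent of the randomness used to simulate $\pi$. Given the schedule, the record followed by trial $i$ is thus distributed as $\pi$ run along $h_i'$.

Let $\mathcal F_i$ be the schedule up to the start of round $i$, excluding that round's commitment. Because $\nu$ is exogenous, the commitment is independent of $h_i'$ and of overflow, given $\mathcal F_i$. Also, given the past schedule, each new context has a law in $\mathcal P(z_t)$.

**Step 2: the continuation value.** By this independence,

$$\mathbb E\sum_{i\le m}\theta_i\big(W(h_i')-W(h_i)\big)=\mathbb EW(h_{m+1})-\mathbb EW(h_1).$$

The recorded steps join into one trajectory, so Lemma 3.2(a) applies along them. It gives $\mathbb E\sum_i\theta_i\chi_i\le N$.

By (4), $W$ falls by at most $\lambda$ per step in conditional expectation. The opening has expected length at most $D/\eta$, so $\mathbb EW(h_1)\ge W(z_0)-\lambda D/\eta$. Taking expectations in Lemma A.1 now yields, for all $i$ and $m$,

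$$\mathbb EW(h_i)\ge W(z_0)-C\eta,\qquad \mathbb E\sum_i\theta_i\le C\eta^{-2},\qquad \mathbb E\sum_{i\le m}Y_i\le\eta^2m+C\eta^{-6}.\tag{6}$$

**Step 3: failure is unlikely.** An unanchored renewal in the record is preceded by a leaving action within $k$ steps. These windows are disjoint, so there are at most $N$ such renewals in expectation. Each is marked with probability $\eta$.

The conditional probability of overflow in a round is at most

$$(1-\eta p^{|Q|})^{\lfloor b/|Q|\rfloor}\le C\eta^3.$$

Together with (6), this gives

$$\Pr(\text{failure})\le\eta N+C\eta^3\,\mathbb E\sum_i\theta_i\le C\eta.\tag{7}$$

**Step 4: rewards.** Suppose the process has not frozen before round $i$. Let the trial visit the nodes $g_0=h_i,\dots,g_\ell=h_i'$, and put $g_j=g_\ell$ for $j>\ell$. The expectations in the next three displays are conditional on $\mathcal F_i$. Summing (4) along the trial gives

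$$\mathbb E\sum_{j<\ell}\bar r(g_j)\ge\mathbb E\sum_{j=1}^{\ell}W(g_j)-\frac1\lambda\mathbb E\big[W(h_i')-W(h_i)\big].$$

We have $\mathbb EW(g_j)\ge W(h_i)-\lambda j$. Moreover, $(B-\ell)_+$ is at most the rewinding time, whose mean is at most $k+D/\kappa$. Hence

$$\mathbb E\sum_{j=1}^\ell W(g_j)\ge BW(h_i)-\lambda B^2-C.$$

Let $G_i$ be the total reward of the trial if it proposes no leaving action, and zero otherwise. A trial has at most $2B$ steps, so this convention costs at most $2B\,\mathbb E\chi_i$. Therefore

$$\mathbb EG_i\ge BW(h_i)-C\eta B-\mathbb EY_i/\lambda.$$

After freezing, $G_i=Y_i=0$, so the same bound holds with an additional $-B$. Freezing implies failure, and without failure the real reward in round $i$ is at least $G_i$. By (6) and (7), the first $m$ rounds earn at least

$$mB\big(W(z_0)-C\eta\big)-C\eta^{-10}$$

in expectation.

Take $m=\lfloor T/(B+b)\rfloor$. These rounds extend past time $T$ by at most the length of the opening. Since $b/B\le2\eta$ and $\eta^{-10}=\lambda^{-5/2}$, the theorem follows. □

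### A.3. Proof of Theorem 3.4

In this subsection $\eta\in(0,1/2]$ is a free parameter, and

$$L=\lceil|Q|(2/\eta)^{n+4}\rceil,\qquad T=\lceil1/(\lambda\eta)\rceil,\qquad\theta=\lambda'/\lambda.$$

Let $\nu$ attain the minimum in (2) for $\lambda$. Let $u_h(s)\in[0,1]$ be the agent's best-response value from state $s$ at node $h$. Then $u_{z_0}(s_0)=v_\lambda$. For every action, writing $u'=u_{hz'}(s')$,

$$u_h(s)\ge\lambda r+(1-\lambda)\mathbb Eu'\ge\mathbb Eu'-\lambda.\tag{8}$$

For a renewal node $h$, define

$$\varphi_F(h)=\max_{s\in F}u_h(s),\qquad \operatorname{osc}_F(h)=\varphi_F(h)-\min_{s\in F}u_h(s),\qquad \operatorname{osc}(h)=\max_F\operatorname{osc}_F(h).$$

Call $h$ *calm* if $|u_g(s)-\varphi_F(h)|\le\eta$ for every thread $F$, every extension $g$ of $h$ by at most $2L$ letters, and every $s\in F(g)$.

In the next two lemmas, $h_t$ denotes the node at time $t$ under $\nu$.

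**Lemma A.2.** $\;\mathbb E\sum_{\tau_j\le T}\operatorname{osc}(h_{\tau_j})\le C/\eta$.

*Proof.* Fix a thread $F$, and let $f_t=\min_{s\in F(h_t)}u_{h_t}(s)$ for $t\ge\tau_0$. Idle for $k$ steps from a minimizing state. By (8) and Lemma 3.2(e),

$$f_t\ge\mathbb E\big[f_{t+k}+\kappa\,\mathbf 1\{t+k\text{ is a renewal}\}\operatorname{osc}_F(h_{t+k})\mid h_t\big]-k\lambda.$$

Sum over $\tau_0\le t\le T-k$. The differences $f_t-f_{t+k}$ add up to at most $k$. Summing over the at most $n$ threads, and adding 1 for $\tau_0$, gives the bound $1+nk(1+\lambda T)/\kappa$. □

**Lemma A.3.** *The expected number of non-calm renewals up to time $T$ is at most $\exp(C_0L)$, for a constant $C_0$ of the same kind as $C$.*

*Proof.* For each thread $F$, start an idling agent in $F$ at time $\tau_0$, and put $V_t=u_{h_t}(s_t)$. By (8), conditionally on the past,

$$\mathbb E\big[(1-V_{t+1})^2-(1-V_t)^2\big]\ge\mathbb E(V_{t+1}-V_t)^2-2\lambda.$$

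The expected sum of squared increments of $V$ up to time $T+2L$ is therefore at most $1+2\lambda(T+2L)$.

Suppose a renewal $t>\tau_0$ is not calm, as witnessed by $F$, $g$ and $s$. By Lemma 3.2(e), there are two staying paths from the idling agent's position at $t-k$. One ends at node $h_t$ in a state attaining $\varphi_F(h_t)$. The other ends at node $g$ in state $s$. Their final values differ by more than $\eta$, so one of them differs from $V_{t-k}$ by more than $\eta/2$.

Put $\ell=k+2L$. Given $h_t$ and the agent's past up to $t-k$, that path is followed with probability at least $(p\kappa_1)^\ell$. In that event, the squared increments on $[t-k,t+2L]$ sum to at least $\eta^2/(4\ell)$.

Each increment lies in at most $\ell$ such windows. The expected count is thus at most

$$1+4n\ell^2\eta^{-2}(p\kappa_1)^{-\ell}\big(1+2\lambda(T+2L)\big)\le\exp(C_0L).\qquad\square$$

*Proof of Theorem 3.4.* Assume $\lambda\le\exp(-(C_0+1)L)$. We construct a disturbance that holds the agent to $v_\lambda+C\eta$ at discount parameter $\lambda'$.

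**Step 1: staying near a calm node forever.** The *type* of a node $g$ consists of its automaton state and the vector $(\lfloor u_g(s)/\eta\rfloor)_{s\in\mathcal S}$. There are at most $L$ types.

Let $h$ be calm. By pigeonhole, there is $j<L$ such that the extensions of $h$ by at most $L+j+1$ letters have the same set of types as its extensions by at most $L+j$ letters. Call the latter set of nodes $\mathcal N(h)$. Every child of a node in $\mathcal N(h)$ has the type of some node in $\mathcal N(h)$.

**Step 2: the disturbance.** The context player stores a node $g$, initially $z_0$. In each step it draws $z'\sim\nu_g$ and *moves* to $gz'$. It then *updates* according to one of three modes, starting in direct mode.

- **Direct.** Each renewal is marked with probability $\eta^2$. At a marked calm node $h$, begin a trial with base $h$.
- **Trial with base $h$.** Renewals are marked in the same way. The trial ends at the next marked renewal or after $L$ steps, whichever comes first. With probability $\theta$ it is *kept*, and direct mode resumes at the current node. If that node is marked and calm, a trial based there begins at once. A trial that is not kept is followed by coasting.
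- **Coast with base $h$.** After each move, replace the node by one of the same type in $\mathcal N(h)$. At each renewal, with probability $\eta$, jump to $h$ and begin a fresh trial.

The stored node always has the same automaton state as the real context history. Every context is therefore drawn from $\mathcal P(z_t)$. By convexity, the construction defines an exogenous disturbance.

The direct steps and kept trials form the *main line*. The decision to keep a trial is independent of its contents. So the main line has law $\nu$, with independent marks.

**Step 3: a potential.** For an agent in state $s$, define

$$\Phi=\begin{cases}\theta u_g(s)+(1-\theta)\varphi_F(h)&\text{if anchored in }F\text{ during a trial with base }h,\\ \varphi_F(h)&\text{if anchored in }F\text{ while coasting with base }h,\\ u_g(s)&\text{otherwise.}\end{cases}$$

Calmness gives $|\Phi-u_g(s)|\le\eta$ both before and after a move. Let $\Phi'$ be the potential after the move and before the update. The *error* of the move is $\lambda'r+(1-\lambda')\mathbb E\Phi'-\Phi$. It is bounded as follows.

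| Move | Error at most |
|---|---|
| direct | $2\lambda$ |
| irregular, in a trial or coast | $2\eta+2\lambda$ |
| regular, coasting | $\lambda'$ |
| regular, in a trial | $\lambda'\eta$ |

The first two rows follow from (8) and $\lambda'\le\lambda$. In the third, $\Phi'=\Phi$. For the fourth, multiply the first inequality in (8) by $\theta$ and add $(1-\theta)\varphi_F(h)$. This gives

$$\lambda'r+\mathbb E\Phi'\le\Phi+\lambda'\mathbb Eu',$$

so the error is at most $\lambda'\mathbb E(u'-\Phi')\le\lambda'\eta$.

Next consider the updates. If the agent is unanchored, the preceding move was irregular. Replacement and jumping then raise $\Phi$ by at most $2\eta$ in expectation.

If the agent is anchored, the decision to keep a trial preserves the mean of $\Phi$. Replacement leaves $\Phi$ unchanged, and jumping to the base cannot increase it. Starting a trial at a new base $h$ increases it by at most $\operatorname{osc}(h)$.

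**Step 4: summing the errors.** Terminate the process with probability $\lambda'$ after each action. Then $J_{\lambda'}$ is the expected reward at termination, and the expected lifetime is $1/\lambda'$. Let $\sigma$ be the moment the main line first exceeds length $T$, taken before any new trial starts. Optional stopping gives, for every policy,

$$J_{\lambda'}\le v_\lambda+\mathbb E[\text{error bounds accrued up to }\sigma\text{ or termination}]+\Pr(\sigma\text{ precedes termination}).\tag{9}$$

We bound each contribution.

- *Irregular moves and their updates* contribute at most $C\eta$, by Lemma 3.2(d) and $\lambda\le\eta$.
- *Regular trial moves* contribute at most $\eta$.
- *Coasting.* In expectation, at most $(\eta^2+1/L)/\lambda'$ trials end before termination. Each coast has expected length at most $D/\eta$. The contribution is at most $2D\eta$.
- *New bases* are marked renewals of the main line. By Lemma A.2, they contribute at most $\eta^2\cdot C/\eta=C\eta$.
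- *Direct moves* occur in stretches that end at the next marked renewal, each of expected length at most $D/\eta^2$. A stretch starts at time 0, at a marked non-calm node, or after a kept trial of length $L$. By Lemma A.3, the expected number of direct moves up to $\sigma$ is at most
$$\big(1+\exp(C_0L)+T/L\big)D/\eta^2\le C\eta/\lambda.$$
Here we used $L\ge\eta^{-4}$ and the assumption on $\lambda$. These moves contribute at most $C\eta$.

Finally, the trials kept before termination have expected total length at most $\theta/\lambda'=1/\lambda$. By Markov's inequality, the last term of (9) is at most $(1+C\eta)/(\lambda T)\le C\eta$.

Thus $v_{\lambda'}\le v_\lambda+C\eta$. For small $\lambda$, our assumption on $\lambda$ holds with $\eta=C(\log(1/\lambda))^{-1/(n+4)}$. For the remaining $\lambda$, the theorem is trivial after enlarging $C$. □

### A.4. Proof of Theorem 3.1

We use the identity

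$$J_{\lambda'}=\lambda'^2\sum_{T\ge1}(1-\lambda')^{T-1}\sum_{t<T}\mathbb Er_t.\tag{10}$$

With Theorem 3.3, it shows that the rehearsal policy satisfies, against every $\nu$,

$$J_{\lambda'}\ge W(z_0)-C\lambda^{1/4}-C\lambda^{-5/2}\lambda'.\tag{11}$$

**(a)** We can take $W(z_0)$ arbitrarily close to $v_\lambda$. Then (11) gives $\liminf_{\lambda'\to0}v_{\lambda'}\ge v_\lambda-C\lambda^{1/4}$. Taking the limit superior in $\lambda$ proves convergence. The same inequality gives the upper bound, which is trivial for $\lambda>4^{-4}$. Letting $\lambda'\to0$ in Theorem 3.4 gives the lower bound.

**(b)** Choose $\lambda=m^{-4}$, for an integer $m\ge4$, so small that both error terms in (a) and the term $C\lambda^{1/4}$ in (11) are at most $\varepsilon/5$. Choose $\pi$ and $W$ with $W(z_0)\ge v_\lambda-\varepsilon/5$, and let $\pi_\varepsilon$ be the rehearsal policy. Theorem 3.3, (11) and (a) give both guarantees, with explicit $T_\varepsilon$ and $\lambda_\varepsilon$.

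Conversely, suppose a policy guarantees average reward $w$ against every $\nu$ at all sufficiently long horizons. Then (10) gives $v_*\ge w$.

**(c)** All constants are computable, and hence so is the $\lambda$ above. Truncate the discounted game at a depth beyond which the total weight is at most $\varepsilon/5$. The result is a finite zero-sum game with perfect recall, in which the context player chooses the contaminating letter after seeing past contexts. Linear programming gives a rational optimal policy $\pi$, which we extend by a fixed action.

Set $W=0$ from the truncation depth onwards, and define it at earlier nodes by equality in (4). Then (4) holds everywhere, and $|W(z_0)-v_\lambda|\le\varepsilon/5$. Output $W(z_0)$ and the rehearsal policy. Every probability that this policy uses is a computable rational number. □

### A.5. Proofs for Section 4

*Proof of Proposition 4.1.* Fix $\nu$ and $\delta>0$, and write $x_h=\nu_h(0)$. Crossing at $h$ leads to a crash with probability $x_h(1-x_{h0})$. If this exceeds $1/4+\delta$, then $x_h-x_{h0}>\delta$, because $x_{h0}(1-x_{h0})\le1/4$.

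Every run of $\lceil1/\delta\rceil+1$ zeros therefore contains a node with crash probability at most $1/4+\delta$. The expected wait for such a run is bounded uniformly in $\nu$. By (2), $v_*\ge3/4$.

For the upper bound, let $L=\lceil\log_{4/3}(2/\lambda)\rceil$ and $d=\beta/(4L^2)$. After exactly $j$ trailing zeros, let the next context be zero with probability $1/2+(L-j)_+d$. This disturbance is admissible, and each of these probabilities is at most $3/4$.

For $j\ge L$ the crash probability is $1/4$. For $j<L$ it is at least

$$\frac14+\frac d2-L^2d^2\ge\frac14+\frac d4.$$

At any given time, $j\ge L$ has probability at most $(3/4)^L$. Every policy thus earns at most

$$\frac34-\frac d4+\frac d4\sum_{t\ge0}(1-\lambda)^t\Big(\frac34\Big)^L\le\frac34-\frac d8.\qquad\square$$

*Proof of Proposition 4.2.* Let $\mathrm{val}$ be the supremum, over words, of the acceptance probability of a rational probabilistic finite automaton. It is undecidable whether $\mathrm{val}\ge2/3$ or $\mathrm{val}\le1/3$, given that one of the two holds (Madani et al., 2003).

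Build a model with one action. Its contexts are the automaton's letters and two new symbols, $\#$ and $\bot$. The initial context and all nominal contexts are $\bot$, which leaves the state unchanged. The letters act as in the automaton. The symbol $\#$ sends accepting states to an absorbing state of reward 0, and the other states of the automaton to an absorbing state of reward 1. All remaining rewards are 1.

Exogenous contexts are independent of the automaton's randomness, so $v_\lambda\ge1-\mathrm{val}$. Conversely, the context player can spell any word $w\#$ in $(|w|+1)/\beta$ expected steps, by repeating each contaminating symbol until it appears. Hence $v_\lambda\to1-\mathrm{val}$, and an approximation within $1/10$ would decide the problem. □
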